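# How Many Images per Class Does Feature Extraction Need? Lower Bounds in the ICA-FX Model

Claude

*Autonomous unpublished manuscript*

## Abstract

ICA-FX seeks M linear features with maximal class information, assuming that an image is a mixture of independent sources shifted by a class mean. We ask what any method can guarantee in this model, for new classes, when it has unlimited training classes but only k images of each. The sources are assumed to contain Gaussian noise, and C denotes half the logarithm of the signal-to-noise ratio. Guarantees are worst-case over the distributions and the input dimension.

If the best features carry α ≤ C nats each, the optimal guarantee from two images per class is max(2α − C, 0) nats per feature, to within six nats. No fixed number of images suffices in general. For every k and large C, we construct populations in which the best features carry a positive fraction of C, depending only on k, and identify a class among a fixed number of candidates with known means almost perfectly. Yet every extractor trained on k images per class is at chance level on one of them. For k ≥ 3 our bounds on the critical fraction do not match. They do match, at 1/k, if arbitrary class distributions are allowed and C is the class entropy per feature.

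*Key words:* ICA, feature extraction, mutual information, lower bound, difference set, Riesz product

## 1 Introduction

Subspace methods for face recognition replace an image by a few linear features. Fisher's linear discriminant (FLD) chooses them from second-order statistics [1]. Kwak's multi-class ICA-FX [2] also uses higher-order statistics, and its stated goal is to maximize the mutual information between the features and the class.

In [2], ICA-FX clearly outperforms FLD on databases with ten or eleven images per person. The gain is smaller on FERET, where the training set has two images of each of 200 people and the test subjects are new. Local minima caused by the many classes are offered as one possible reason. The experiment also raises a question that does not depend on the learning rule: can more classes make up for having few images of each?

Several results suggest that they can. If no characteristic function involved has a zero, two noisy copies of a random shift determine the noise distribution up to location [3]. Three observations per group identify a finite mixture with linearly independent components [4]. For realizable halfspace tasks, M + 2 examples per task suffice to learn a shared M-dimensional linear representation [5]. In contrastive learning, the information between one view and the remaining views is used as a lower bound on the information about their common cause [6].

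In the other direction, autocorrelations of a fixed order need not determine a function up to translation [7] [8], and finitely many collision probabilities do not determine entropy [9]. These results establish non-uniqueness. To our knowledge, it was not known how much class information the ambiguity can hide, or whether an extractor can avoid the loss by mixing sources.

We determine the loss for two images per class, up to an additive constant per feature. The criterion of [6] turns out to be optimal to that accuracy, and pairs can miss features that carry half of the largest possible information. We then show that a complete failure can occur for every fixed number of images. In these examples the ICA-FX model holds exactly and the mixing matrix is known, so better source separation or optimization cannot help.

Section 2 recalls the model and two classical tools. Section 3 states the results, Section 4 constructs the examples, and Section 5 concludes. The theorems are proved in the Appendix.

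## 2 Review of ICA-FX and two classical results

In [2], an observation $x\in\mathbb R^N$ is modeled as $x=As+Bc$. Here $A$ is nonsingular, $c$ encodes the class, and the components of $s$ are independent of each other and of $c$. Writing $b=Bc$ for the class mean gives

$$x=As+b. \tag{1}$$

For $F\in\mathbb R^{M\times N}$, let $I(F)$ be the mutual information between $Fx$ and the class. Logarithms are natural, $h$ is differential entropy, and $y_+=\max(y,0)$.

The first tool is the inequality of Zamir and Feder [10]. Let $\nu$ have independent components with finite entropies, and let $\tilde\nu$ have independent Gaussian components with the same entropies. Then $h(F\nu)\ge h(F\tilde\nu)$. If $F$ has orthonormal rows and $P=F^TF$, it follows that

$$h(F\nu)\ge\sum_i P_{ii}\,h(\nu_i). \tag{2}$$

To obtain (2), rotate the rows so that the covariance of $F\tilde\nu$ is diagonal, and apply the concavity of the logarithm to each diagonal entry.

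The second tool is Singer's theorem [11]. For a prime $r$ and $n=r^2+r+1$, there is a set $\Delta\subset\mathbb Z_n$ of size $r+1$ such that every nonzero residue is a difference of two elements of $\Delta$ in exactly one way.

## 3 Limits of feature extraction from k images per class

Since the features are to be used on new subjects, we regard the classes as independent draws from a population.

**(Mixing)** Fix $C\ge0$ and put $\rho=e^{2C}$. A population of the form (1) is *admissible* if

$$s=s^\circ+z,\qquad \operatorname{Cov}(A^{-1}b)\preceq\rho I_N,$$

where $z$ is standard Gaussian, $s^\circ$ has independent components of finite variance, and $s^\circ,z,b$ are independent. Thus $\rho$ bounds the ratio of between-class variance to Gaussian noise. A single feature carries at most $\frac12\log(1+\rho)\le C+0.35$ nats.

**(Training)** A *k-image extractor* is given the exact joint distribution of $k$ images $x^{(1)},\dots,x^{(k)}$ of one random class, the images being independent given the class. It returns a possibly random $F\in\mathbb R^{M\times N}$. Such an extractor can simulate a training set with any number of classes. Our impossibility results therefore cover every algorithm that sees $k$ images per class.

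> **(Problem statement)** For fixed $M$, $k\ge2$ and $0\le\alpha\le C$, determine
> $$V_k(C,\alpha)=\sup_{\text{extractors}}\ \inf_{\text{populations}}\ \frac{\mathbb E\,I(F)}{M}.$$
> The infimum runs over admissible populations, of any dimension $N$, with $\sup_F I(F)\ge M\alpha$.

A guarantee follows from the one-versus-rest criterion of [6] and a standard chain-rule argument.

**Lemma 1:** $V_k(C,\alpha)\ge\big(k\alpha-\frac12\log(1+k\rho)\big)_+/(k-1)$.

*Proof:* Put $y_j=Fx^{(j)}$ and $\Phi_j(F)=I(y_j;y_1,\dots,y_{j-1})$. The images are i.i.d. given $b$, so
$$0=\Phi_1\le\dots\le\Phi_k\le I(F),\qquad I(b;y_j\mid y_1,\dots,y_{j-1})=I(F)-\Phi_j.$$
Summing over $j$ gives

$$kI(F)-(k-1)\Phi_k(F)\le I(b;y_1,\dots,y_k)\le\tfrac M2\log(1+k\rho). \tag{3}$$

For the last inequality, take the rows of $FA$ orthonormal, remove the independent noise $FAs^\circ$ from each image, and use the capacity of the Gaussian channel.

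The extractor can evaluate $\Phi_k$, and it returns a near-maximizer. The claim follows from (3) and $I(F)\ge\Phi_k(F)$. ∎

The first theorem shows that, for pairs, neither independence of the sources nor the shift structure improves this guarantee by more than a constant.

**Theorem 1:** For all $M\ge1$ and $0\le\alpha\le C$,

$$(2\alpha-C)_+-1\ \le\ V_2(C,\alpha)\ \le\ (2\alpha-C)_++6 .$$

*Proof:* Given in Appendix A.1.

To express the loss as a recognition rate, draw $G$ new classes and reveal their means. Draw an image from one of them, chosen uniformly. The *accuracy* of $F$ is the probability that the best rule based on $Fx$ names this class. Replacing $Fx$ by an independent copy and applying Pinsker's inequality shows that

$$\text{accuracy}\le 1/G+\sqrt{I(F)/2}. \tag{4}$$

**Theorem 2:** Fix $k\ge2$, $M\ge1$, $G\ge2$ and $\delta>0$, and let

$$\gamma_k=\frac1{k(k+1)(k+2)\log(2k+2)} .$$

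For every sufficiently large $C$ there is a family of admissible populations in dimension $N=M\lceil C^2\rceil$, indexed by the $M$-element sets $S$ of coordinates, with the following properties.

- (a) In population $S$, the coordinates in $S$ carry at least $M\gamma_kC$ nats and have accuracy at least $1-\delta$.
- (b) Every $k$-image extractor has, on some member of the family, $\mathbb E\,I(F)\le\delta$ and expected accuracy at most $1/G+\delta$.
- (c) A rule that knows the family and has $k+1$ images from each of finitely many classes finds $S$ with probability at least $1-\delta$.

For $k=2$, the family can be chosen so that (a) holds with $M(C/2-3)$ nats and a single class suffices in (c).

*Proof:* Given in Appendix A.2.

In the last case, three images of one person locate features that two images of arbitrarily many people do not.

Suppose that the best features carry a fraction $\eta$ of $C$, and let $C\to\infty$. By Lemma 1, $\lfloor1/\eta\rfloor+1$ images per class retain a positive fraction of this information. By Theorem 2, at least $\eta^{-1/3+o(1)}$ images are needed as $\eta\to0$.

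The next theorem shows that a better guarantee for $k\ge3$ would have to use more than the chain rule. Define $U_k$ like $V_k$, but allow arbitrary class-conditional densities and require only that the class be discrete with entropy at most $MC$.

**Theorem 3:** For fixed $k\ge2$, $M\ge1$ and $0<\eta<1$, as $C\to\infty$,

$$U_k(C,\eta C)=\frac{(k\eta-1)_+}{k-1}\,C+O(\log C).$$

*Proof:* Given in Appendix A.3.

## 4 Construction of the examples

### 4.1 From periodic densities to populations

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\tau=e^{-C}$. For a bounded probability density $f$ on $\mathbb T$, put $D(f)=\int_{\mathbb T}f\log f\ge0$. Let $f_\tau$ be the density obtained by adding $\mathcal N(0,\tau^2)$ noise modulo 1. The *k-deck* of $f$ is the function

$$(x_1,\dots,x_k)\mapsto\int_{\mathbb T}\prod_{j=1}^k f(x_j-u)\,du .$$

Let $p$ and $q$ be bounded densities with the same $k$-deck. We move them to the line with a band-limited envelope, a familiar device in the $k$-deck problem (see [7] [8]).

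The density $w(x)=\frac3{2\pi}(\sin x/x)^4$ has variance $3/4$, and its Fourier transform is supported in $[-4,4]$. Let $g_0$ be the density of $2kY$ with $Y\sim w$, let $\phi$ be the $\mathcal N(0,\omega^2)$ density, and put $g=g_0*\phi$. Then $g$ has variance $\omega^2+3k^2$ and spectrum in $[-2/k,2/k]$.

If $\Psi\in L^1(\mathbb R)$ has spectrum in $[-6,6]$, its periodization has no nonconstant Fourier coefficient, because $6<2\pi$. Hence every bounded 1-periodic function $R$ satisfies

$$\int_{\mathbb R}\Psi R=\int_{\mathbb R}\Psi\int_{\mathbb T}R. \tag{5}$$

Apply (5) to $g$, $xg$ and $x^2g$. It shows that $gf$ is a probability density with the mean and variance of $g$, and that its reduction modulo 1 is $f$.

Population $S$ is defined by

$$x_i=e_i+\tau z_i+b_i,\qquad b_i\sim w,\qquad e_i\sim\begin{cases}gq,&i\in S,\\ gp,&i\notin S,\end{cases} \tag{6}$$

with all variables independent. It is admissible with $A=\tau I_N$, and its sources have smooth positive densities. Both scatter matrices are multiples of the identity.

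**Lemma 2:** The populations (6) have the same $k$-image distribution. The coordinates in $S$ carry at least $MD(q_\tau)$ nats. For every $k$-image extractor there is an $S$ for which

$$\frac{\mathbb E\,I(F)}M\le D(p)+\frac MN D(q)+\frac12\log\Big(1+\frac{3k^2+2}{\omega^2}\Big). \tag{7}$$

In particular, $V_k(C,\alpha)\le D(p)$ whenever $\alpha\le D(q_\tau)$.

*Proof:* Before $\tau z$ is added, the $k$ values of a coordinate with $e_i\sim gf$ have joint density

$$\int\Big[w(b)\prod_j g(x_j-b)\Big]\prod_j f(x_j-b)\,db .$$

As a function of $b$, the bracket has spectrum in $[-6,6]$. By (5), the integral depends on $f$ only through its $k$-deck. The coordinates are independent, so the first claim follows.

By (5), $b_i$ is uniform modulo 1. For $i\in S$ this gives
$$I(x_i;b_i)\ge I(x_i\bmod1;\,b_i)=D(q_\tau).$$
Summing over $S$ proves the second claim.

It remains to bound features that mix the sources. By Jensen's inequality, $-g\log g\ge g_0*(-\phi\log\phi)$. The right side has spectrum in $[-1,1]$ and integral $h(\phi)$. Two applications of (5) give

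$$h(gf)=\int f\cdot(-g\log g)-\int g\cdot f\log f\ \ge\ \tfrac12\log(2\pi e\omega^2)-D(f).$$

The same bound holds for $\nu_i=e_i+\tau z_i$, since independent noise does not decrease entropy.

Replace the rows of $F$ by an orthonormal basis of their span, so that $\sum_iP_{ii}\le M$. The covariance of $x$ is $vI_N$ with $v\le\omega^2+3k^2+2$. The Gaussian entropy bound and (2) yield

$$I(F)=h(Fx)-h(F\nu)\le\frac M2\log\frac v{\omega^2}+MD(p)+D(q)\sum_{i\in S}P_{ii}.$$

The distribution of $F$ does not depend on $S$, and the average of the last sum over $S$ is at most $M^2/N$. This proves (7). Letting $N,\omega\to\infty$ gives the final assertion. ∎

We also need a lower bound on accuracy. Let $E\subset\mathbb T$ have measure $|E|$, fix $i\in S$, and select a candidate class whose mean $b'$ satisfies $x_i-b_i'\in E$ modulo 1. A wrong class passes this test with probability $|E|$. Thus the coordinates in $S$ have

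$$\text{accuracy}\ge q_\tau(E)-G|E|. \tag{8}$$

Note that Gaussian class means remove the exact ambiguity only at an exponential cost. Restrict the Fourier transform of the square root of the $\mathcal N(0,\sigma^2)$ density to $[-2,2]$. This removes at most $e^{-8\sigma^2}$ of its squared norm. Squaring and normalizing gives a density with spectrum in $[-4,4]$ within total variation distance $e^{-4\sigma^2}$ of the Gaussian.

The first claim of Lemma 2 uses only this band limit. With $\mathcal N(0,\sigma^2)$ means, a training set of $N_c$ classes is therefore within $NN_ce^{-4\sigma^2}$ of a distribution that does not depend on $S$.

### 4.2 Two images: difference sets

Take $r,n,\Delta$ from Singer's theorem and put $\varepsilon=\sqrt r/(r+1)$. On $\mathbb Z_n$ consider

$$q^0=\text{uniform on }\Delta,\qquad p^0=(1-\varepsilon)\cdot\text{uniform}+\varepsilon\cdot(\text{point mass at }0).$$

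The first is concentrated on about $\sqrt n$ points, while the second is nearly uniform. Nevertheless, for every $l\not\equiv0\pmod n$,

$$|\hat q^0(l)|^2=\frac{(r+1)-1}{(r+1)^2}=\varepsilon^2=|\hat p^0(l)|^2 .$$

Choose $\lambda$ with $\tau\le\lambda\le1/n$, and spread the mass at $j$ uniformly over $[j/n,\,j/n+\lambda)$. The resulting densities $p,q$ have Fourier coefficients of equal modulus, and hence equal 2-decks. They satisfy

$$D(p)\le\log\frac1{n\lambda}+\varepsilon\log n,\qquad D(q_\tau)\ge\log\frac1{(r+1)\lambda}-\frac32 . \tag{9}$$

The first bound follows from the convexity of relative entropy. For the second, $q_\tau$ is a mixture of $r+1$ translates of a variable with variance at most $13\lambda^2/12$, reduced modulo 1. Reduction does not increase entropy, mixing adds at most $\log(r+1)$, and $\frac12\log(2\pi e\cdot13/12)<3/2$.

### 4.3 Any number of images: Riesz products

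Put $m=k+1$ and $\psi(u)=1-\cos2\pi u$. For $\theta\in\{0,\frac12\}$ and $t\ge2$, define

$$R_\theta(u)=\prod_{i=0}^{t-1}\psi(u_i),\qquad u_0=u,\quad u_{i+1}=mu_i+\theta \bmod 1. \tag{10}$$

These two functions have the same $k$-deck. Indeed, write $u_i=m^iu+\theta_i$. Then

$$\prod_{j=1}^kR_\theta(x_j-u)=\prod_{i<t}T_i(m^iu-\theta_i),\qquad T_i(v)=\prod_{j=1}^k\psi(m^ix_j-v).$$

Each $T_i$ is a trigonometric polynomial of degree at most $k$. An integer relation $\sum_i l_im^i=0$ with $|l_i|\le k$ is trivial, since its first nonzero coefficient would be divisible by $m$. The integral over $u$ is therefore $\prod_i\int T_i$, which does not involve $\theta$. The same argument gives $\int R_\theta=1$.

Appendix A.2 shows that the typical values of $\log R_0$ and $\log R_{1/2}$ differ by an amount of order $t/k^3$. Products at separated scales are used for a similar amplification in the majorant problem [12].

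We then average both functions over the same random translates:

$$p=\frac1K\sum_{j=1}^KR_0(\cdot-v_j),\qquad q=\frac1K\sum_{j=1}^KR_{1/2}(\cdot-v_j). \tag{11}$$

The $k$-decks remain equal, because each is the same average of translates of the common deck. As in Wyner's soft-covering argument [13], a suitable $K$ makes $p$ almost uniform. The same $K$ is too small to flatten $q$.

## 5 Conclusions

In the worst case of the ICA-FX model, additional classes cannot replace additional images of each class. With two images, the optimal guarantee is $(2\alpha-C)_+$ nats per feature up to a constant. With any fixed number, features that recognize almost perfectly can be impossible to find.

The examples have fine periodic structure, and we do not claim that they explain the FERET results of [2]. The theorems concern the information criterion of [2] and recognition with known class means. Matching against a single gallery image depends only on the two-image distribution and is not covered.

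The critical fraction of $C$ in the ICA-FX model is $1/2$ for $k=2$. For $k\ge3$ it lies between $\gamma_k$ and $1/k$, and its value remains open.

## A Proofs of the theorems

### A.1 Proof of Theorem 1

The lower bound follows from Lemma 1, since $\frac12\log(1+2\rho)\le C+1$. For the upper bound, put $\beta=\alpha+\frac32$ and $X=\exp\min(\beta,C-\beta)$.

**(Case 1)** $X\ge3$.

Let $r$ be the largest prime with $r+1\le X$. Bertrand's postulate gives $r>X/2$. Put $\lambda=e^{-\beta}/(r+1)$. Then $\lambda\ge\tau$ because $r+1\le e^{C-\beta}$, and $\lambda\le1/n$ because $n\le(r+1)^2\le(r+1)e^\beta$.

By (9), $D(q_\tau)\ge\alpha$. Also $n/(r+1)\ge r$ and
$$\varepsilon\log n\le\frac{2\log(r+1)}{\sqrt{r+1}}\le\frac4e .$$
Lemma 2 and (9) now give

$$V_2\le\beta-\log r+\tfrac4e\le(2\beta-C)_++\log2+\tfrac4e\le(2\alpha-C)_++6 .$$

**(Case 2)** $X<3$.

Since $e^\beta>3$, we have $C-\alpha<\frac32+\log3<2.6$. Consider the population with $N=M$, $A=I_N$, $s^\circ=0$ and $b\sim\mathcal N(0,\rho I_N)$. Its optimal information is $\frac M2\log(1+\rho)\ge M\alpha$. Hence $V_2\le C+0.35\le2\alpha-C+6$. ∎

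### A.2 Proof of Theorem 2

We use (6) with $N=M\lceil C^2\rceil$ and $\omega=C$. All limits are as $C\to\infty$, with $k,M,G$ fixed. By Lemma 2, (4) and (8), parts (a) and (b) follow once $D(q_\tau)$ has the stated lower bound and there is a set $E$ with

$$D(p)\to0,\qquad D(q)\le C,\qquad q_\tau(E)\to1,\qquad |E|\to0. \tag{12}$$

**(Case 1)** The stronger statement for $k=2$.

Use Section 4.2 with $\lambda=1/n$, where $r$ is the largest prime with $r+1\le e^{C/2}$. Then $\tau\le\lambda$ and $r>e^{C/2}/2$. By (9), $D(p)\to0$ and $D(q_\tau)\ge\log r-\frac32\ge C/2-3$. Clearly $D(q)\le\log n\le C$. The set $E$ of points within $(\log r)/n$ of $\Delta/n$ satisfies the rest of (12).

Given three images of one class, accept coordinate $i$ if
$$\big(x_i^{(1)}-x_i^{(2)},\ x_i^{(1)}-x_i^{(3)}\big)\in\mathbb T^2$$
is within $(\log r)/n$, in each component, of some point $(d_1-d_2,\,d_1-d_3)/n$ with $d_1,d_2,d_3\in\Delta$.

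By the Gaussian tail bound, a coordinate in $S$ is rejected with probability $O(1/r)$. For a coordinate outside $S$, the second and third images both use the uniform part of $p$ with probability at least $1-2\varepsilon$. On that event the pair is uniform on $\mathbb T^2$. Such a coordinate is therefore accepted with probability at most

$$2\varepsilon+(r+1)^3\Big(\frac{2\log r}n\Big)^2=O(r^{-1/2}).$$

Since $Nr^{-1/2}\to0$, a union bound proves (c) with one class.

**(Case 2)** General $k$.

Use (10) with $t=\lfloor C/\log(2m)\rfloor$, so that $\tau\le(2m)^{-t}$.

*Step 1: typical values of $R_\theta$.* From the expansion $\log\psi(u)=-\log2-2\sum_{l\ge1}l^{-1}\cos2\pi lu$, the even continuous function $\psi\log\psi$ has Fourier coefficients

$$a_0=1-\log2,\qquad a_l=-\frac1l+\frac12\Big(\frac1{l-1}+\frac1{l+1}\Big)=\frac1{l(l^2-1)}\quad(l\ge2).$$

Put $a=a_m=1/(k(k+1)(k+2))$ and $\chi=\cos2\pi\theta\in\{1,-1\}$.

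A point $u$ with density $R_\theta$ can be generated backwards. Take $u_t$ uniform. Given $u_{i+1}$, choose $u_i$ among the $m$ solutions $v$ of $mv+\theta=u_{i+1}$ with probabilities $\psi(v)/m$, which sum to one. Averaging a Fourier series over these solutions keeps only the frequencies divisible by $m$. Since $m\ge3$, for $i<t$ we get

$$\mathbb E[\cos2\pi u_i\mid u_{i+1}]=-\tfrac12,$$

$$\mathbb E[\log\psi(u_i)\mid u_{i+1}]=a_0+2a\chi\cos2\pi u_{i+1}+2\sum_{j\ge2}a_{jm}\cos2\pi j(u_{i+1}-\theta).$$

Because $a_{jm}\le a/j^3$, the last term is at most $0.41a$ in absolute value.

Define
$$\xi_i=\log\psi(u_i)-\mathbb E[\log\psi(u_i)\mid u_{i+1}],\qquad \zeta_i=\cos2\pi u_i+\tfrac12 .$$
Summing over $i$ gives

$$\Big|\log R_\theta(u)-t(a_0-\chi a)-\sum_{i=0}^{t-1}\xi_i-2a\chi\sum_{i=1}^{t-1}\zeta_i\Big|\le0.41at+3a .$$

In order of decreasing $i$, both $(\xi_i)$ and $(\zeta_i)$ are martingale differences. Their fourth moments are uniformly bounded, because $\psi|\log\psi|^4$ is bounded. Burkholder's inequality, $\mathbb E(\sum d_i)^4\le\text{const}\cdot\mathbb E(\sum d_i^2)^2$, shows that both sums have fourth moment $O(t^2)$. By Markov's inequality, each of the following holds with probability $1-O(t^{-2})$:

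$$R_0(u)\le e^{t(a_0-0.58a)}\ \text{ for }u\sim R_0,\qquad R_{1/2}(u)\ge e^{t(a_0+0.58a)}\ \text{ for }u\sim R_{1/2}. \tag{13}$$

*Step 2: $p$ is nearly uniform.* In (11), take $K=\lceil e^{t(a_0-0.55a)}\rceil$ and independent uniform $v_j$. By symmetry, a point drawn from $p$ may be taken from the first translate. Jensen's inequality over the other translates, together with (13) and $R_0\le2^t$, gives

$$\mathbb E\,D(p)\le\mathbb E_{u\sim R_0}\log\Big(1+\frac{R_0(u)}K\Big)\le e^{-0.03at}+O(t^{-2})\log(1+2^t)=O(1/t).$$

Almost surely, $\sum_je^{2\pi \mathrm{i}lv_j}\ne0$ for $l=1$ and $l=-k$. Fix translates with this property and with $D(p)=O(1/t)$. Note also that $D(q)\le t\log2\le C$.

*Step 3: $q_\tau$ is concentrated.* The set $\{R_{1/2}\ge e^{t(a_0+0.58a)}\}$ has measure at most $e^{-t(a_0+0.58a)}$. It consists of at most $2m^t$ arcs, since $R_{1/2}$ has degree less than $m^t$.

Enlarging each arc by $t\tau$ on both sides adds measure at most $4t2^{-t}$. Since $a_0+a<\log2$, the enlarged set has measure at most $2e^{-t(a_0+0.58a)}$ for large $t$. Let $E$ be the union of its translates by the $v_j$. Then $|E|\le4e^{-1.13at}$, and $q_\tau(E)\to1$ by (13). This proves (12).

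The data processing inequality for the indicator of $E$ gives

$$D(q_\tau)\ge q_\tau(E)\log\frac1{|E|}-\log2\ge(1.13-o(1))\,at,$$

which exceeds $\gamma_kC$ for large $C$.

*Step 4: one more image reveals $S$.* The statistic

$$\exp\big(2\pi\mathrm i\,(x_i^{(1)}+\dots+x_i^{(k)}-kx_i^{(k+1)})\big)$$

does not involve $b_i$. Its mean is a positive Gaussian factor times $\hat f(1)^k\hat f(-k)$, where $f$ is $p$ or $q$ and $\hat f(l)=\int e^{2\pi\mathrm ilu}f(u)\,du$.

Base-$m$ expansions with digits $0,\pm1$ are unique, and $-k=1-m$. Hence $\hat R_\theta(1)=-\frac12$ and $\hat R_\theta(-k)=\chi/4$. By the choice of the $v_j$, the means for $i\in S$ and $i\notin S$ are nonzero and opposite. The law of large numbers proves (c). ∎

### A.3 Proof of Theorem 3

The lower bound on $U_k$ follows as in Lemma 1, with $MC$ on the right side of (3). For the upper bound we match the moments of two priors, a method used in [4] and [14].

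Let $L$ be large, $J=\lceil\log L\rceil$ and $T=J^2$. Let $\pi_j$ be the law of the empirical distribution of $j$ independent uniform points of $\{1,\dots,L\}$. Make $k$ draws from such an empirical distribution, and group them according to which of the $j$ points was used. A given partition into $l$ groups has probability

$$y^{k-l}\prod_{i=1}^{l-1}(1-iy),\qquad y=1/j .$$

Thus the $k$ draws have law $Q(1/j)$, where $Q$ is a polynomial of degree at most $k-1$ and $Q(0)$ is the uniform law. Lagrange interpolation at $0,1,\frac12,\dots,\frac1{k-1}$ gives

$$Q(1/T)=\ell_0Q(0)+\sum_{j=1}^{k-1}\ell_jQ(1/j),\qquad \ell_0=1+O(1/T),\quad \ell_j=O(1/T).$$

Move the negative terms to the left and normalize. This yields priors $\pi$ and $\pi'$ with the same $k$-draw law and with uniform single draws. The prior $\pi$ is supported on distributions with at most $T$ atoms, while $\pi'$ gives mass $1-O(1/T)$ to the uniform distribution.

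By Carathéodory's theorem, we may reduce $\pi$, and the remaining part of $\pi'$, to at most $L^k$ support points each without changing their $k$-draw laws. Their entropies are then at most $k\log L$ and $O(\log L/T)$, respectively.

Partition $\mathbb R$ into $L'L$ symmetric sets of equal standard Gaussian measure, indexed by pairs $(d,j)$ with $d\le L'$ and $j\le L$. A block consists of $J$ coordinates, one of which is special. Its class consists of a uniform $d$ and independent distributions $\mu_i$, drawn from $\pi$ for the special coordinate and from $\pi'$ for the others. Independently for each $i$, coordinate $i$ of an image is a standard Gaussian conditioned to lie in cell $(d,j)$, where $j\sim\mu_i$.

Take $M$ independent blocks. The $k$-image distribution does not depend on which coordinates are special. The class entropy per block is at most $\log L'+k\log L+O(1)$.

We have $I(x_i;c)=\log(L'L)-\mathbb E\,H(\mu_i)$, where $H$ is Shannon entropy. This lies between $\log(L'L/T)$ and $\log(L'L)$ for a special coordinate, and it is $\log L'+O(1)$ for the others.

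The coordinates are marginally standard Gaussian. They are uncorrelated, since given $c$ they are independent and symmetric. Applying (2) conditionally on $c$ therefore gives $I(F)\le\sum_iP_{ii}I(x_i;c)$. Averaging over the special positions shows that every extractor has, for some choice of them,

$$\mathbb E\,I(F)/M\le\log L'+O(1).$$

It remains to choose $L$ and $L'$, rounding up to integers.

- If $\eta<1/k$, take $L'=1$ and $\log L=\eta C+3\log C$.
- If $\eta\ge1/k$, take $\log L=\big((1-\eta)C-4\log C\big)/(k-1)$ and $\log L'=\eta C+3\log C-\log L$.

For large $C$, both choices give class entropy at most $MC$ and optimal information at least $M\eta C$. In both, $\log L'=(k\eta-1)_+C/(k-1)+O(\log C)$. ∎
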